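# A Fourth-Root Law for Gauss-Seidel Splitting with Few Sweep Orders in Lipschitz Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a splitting method gains from a choice among $M$ sweep orders when it minimizes a smooth convex function plus $n$ Lipschitz convex terms through their proximal mappings. Let $G$ be the aggregate Lipschitz constant of the terms and $D$ a bound on the norm of a minimizer. If $M(1+\ln M)^3\le n$ and $\epsilon$ is small, the worst-case number of passes needed for expected objective error $\epsilon$, over all dimensions, is
$$\Theta\big(GD/(M^{1/4}\epsilon)\big).$$
The upper bound is attained by a Localized Gauss-Seidel Splitting (LGSS) algorithm that draws one cyclic order from an explicit list and keeps it. The lower bound covers every randomized method whose sequence of queried indices belongs to a list of $M$ sequences fixed in advance. With $O(\log\log n)$ draws, hence $O(\log n\log\log n)$ random bits, LGSS reaches the rate of optimal fully randomized methods up to factors polylogarithmic in $n$. Any method that chooses its indices independently of the oracle answers needs $(2-o(1))\log_2 n$ random bits to do so.

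## 1. Introduction

We study the multi-term composite problem
$$\min_{x\in\mathcal X}\;F(x):=f(x)+\sum_{i=1}^n g_i(x),\qquad \mathcal X=\mathbb R^d,\quad n\ge2. \tag{1}$$
Here $f$ is convex with an $L$-Lipschitz gradient, and each $g_i$ is convex and $G_i$-Lipschitz. We assume that $F$ has a minimizer $x^*$, write $F^*=F(x^*)$, and take positive constants $G,D$ with
$$n\sum_{i=1}^nG_i^2\le G^2,\qquad \|x^*\|\le D. \tag{2}$$
An average of $n$ functions that are each $G$-Lipschitz satisfies the first condition. Overlapping group Lasso, graph-guided fused Lasso and support vector machines all have the form (1). In these models each $g_i$ has a cheap proximal mapping, while the sum does not.

Deterministic methods for (1) visit the terms in one of two ways. Jacobi methods evaluate the proximal mappings in parallel (Raguet et al., 2013; Condat, 2013; Yu, 2013). Gauss-Seidel methods pass each result on to the later terms, as in the GSOS algorithm of Shen et al. (2017), which was faster than its Jacobi competitors in their experiments. In the worst case the two families are tied. Woodworth and Srebro (2016) showed that, for $f=0$ and minimization over a ball, the deterministic complexity is $\Theta(nGD/\epsilon)$ proximal evaluations.

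Randomization changes this. For $\epsilon<GD/(10\sqrt n)$, the same authors showed that the randomized complexity is $n+\sqrt n\,GD/\epsilon$, up to a logarithmic factor. Randomized methods such as those of Allen-Zhu (2017) and Condat et al. (2025) sample new indices at every step. Shuffling methods retain the sweep structure, but their analyses draw from all $n!$ orders and concern gradient or subgradient steps on the components (Liu & Zhou, 2025; Liu, 2026; Li, 2026). This leaves a natural question about Gauss-Seidel splitting: how much freedom in the order does it need to beat Jacobi splitting by a given factor?

Our results for the class (1)–(2) are as follows.

- For $M(1+\ln M)^3\le n$, drawing one cyclic order from an explicit list of $M$ orders reduces the leading term of the number of sweeps from $GD/\epsilon$ to $O(GD/(M^{1/4}\epsilon))$ (Theorem 1).
- In high dimension, no method confined to a fixed list of $M$ index sequences improves this term by more than a constant factor (Theorem 2). The sequences need not be cyclic, and the query points are unrestricted.
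- With $r$ independent draws, the gain becomes $M^{(1-2^{-r})/2}$, up to a factor $O(r^2)$. Consequently $O(\log n\log\log n)$ random bits recover the fully randomized rate up to factors polylogarithmic in $n$, whatever the accuracy and the dimension (Corollary 2).

To our knowledge, the first two results give the first sharp interpolation of this kind between deterministic and randomized finite-sum optimization.

The upper bound has two steps. A random order from the list brings the iterate $\sqrt M$ times closer to a nearly optimal point than a worst-case order would. Further sweeps convert this distance into objective error, and balancing the two steps produces $M^{1/4}$. The lower bound shows that this loss in the exponent is unavoidable. We build one hard chain for each sequence in the list and then stretch the space along the minimizer. After the stretch, solving the other chains forces a large error in the chain built against the sequence actually used.

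Two lines of work are closest to ours. Our triangular sweep comes from graph Douglas-Rachford and frugal splitting methods (Bredies et al., 2024; Tam, 2023; Åkerman et al., 2025), whose matrices were optimized under other criteria by Bassett and Barkley (2024). Our lower bound uses the chains, dead zones and random rotations of Woodworth and Srebro (2016); the new step there is the stretch. We also borrow acceleration of the smooth term (Nesterov, 2005; Chen et al., 2014) and localization by increasing regularization (Allen-Zhu, 2018; Feldman et al., 2020). A schedule with $\log\log n$ stages appears in Song et al. (2020). Replacing full randomness by a small arithmetic family with controlled second moments goes back at least to Chor and Goldreich (1989).

Section 2 defines the oracle model and constructs the list of orders. Section 3 presents the algorithm and the matching bounds. Section 4 specializes the upper bound to two Lasso models, and Section 5 concludes. All proofs are in the supplementary material after the references.

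## 2. Preliminaries and Notations

Let $\mathcal Y=\mathcal X^n$ and $\mathcal V^\perp=\{w\in\mathcal Y:\sum_iw_i=0\}$. Real $n\times n$ matrices act on $\mathcal Y$ blockwise. For $b\in\mathbb R^n$ and $x\in\mathcal X$, we write $bx=(b_ix)_i\in\mathcal Y$. The all-ones vector is $\mathbf 1$, the pseudoinverse of $Z$ is $Z^\dagger$, and $\|y\|_Z^2=\langle y,Zy\rangle$. For $t\ge0$, set
$$\operatorname{Prox}_{tg}(z)=\arg\min_y\ \big\{tg(y)+\tfrac12\|y-z\|^2\big\}.$$
An *order* is a permutation $\pi$ of $\{1,\dots,n\}$, with term $\pi(i)$ in position $i$. We write $w^\pi=(w_{\pi(i)})_i$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

**Definition 1.** *An oracle call $(i,z,t)$, with $z\in\mathcal X$ and $t\ge0$, returns $y=\operatorname{Prox}_{tg_i}(z)$, $g_i(y)$ and $\partial g_i(y)$. An **$M$-order method with budget $N$** is a possibly randomized algorithm whose sequence of queried indices is always a prefix of one of $M$ sequences in $\{1,\dots,n\}^{nN}$. These sequences are fixed before the $g_i$ are chosen. The method knows $f$. Its query points, stepsizes, output and choice within the list may depend measurably on all earlier answers and on unlimited randomness.*

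The integer $N$ counts passes over the terms. Jacobi methods and cyclic methods with a prescribed order are $1$-order methods. A method whose indices are determined by $b$ random bits alone is a $2^b$-order method.

**Definition 2.** *A **coupling matrix** is a symmetric positive semidefinite $Z\in\mathbb R^{n\times n}$ with kernel $\mathbb R\mathbf 1$. We associate with it the lower triangular matrix $H$ satisfying $H+H^T=Z$, and set*
$$b=H\mathbf 1,\qquad P(Z)=b^TZ^\dagger b.$$

Note that $H_{ii}>0$ and $\mathbf 1^Tb=0$. The simplest example is $Z_0=I-\frac1n\mathbf 1\mathbf 1^T$. For it, $b_i=(n+1-2i)/(2n)$, so
$$P(Z_0)\le n/4,\qquad \|w\|_{Z_0^\dagger}=\|w\|\quad(w\in\mathcal V^\perp). \tag{3}$$

For the upper bounds we assume that $n$ is a power of two. This can be arranged by adding zero terms, which cost no oracle calls and increase $G$ by a factor of at most $\sqrt2$. Fix an integer $M\ge1$ with
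$$M\ell^3\le n,\qquad \ell:=1+\ln M. \tag{4}$$

**Definition 3.** *Let $p_1<p_2<\cdots$ be the primes. The list $\Pi_M$ consists of the orders $\pi_p$, for $p\in\{p_{M+1},\dots,p_{2M}\}$, defined by*
$$p\,\pi_p(i)\equiv i\pmod n.$$
*Repeated orders are counted with multiplicity. The matrix $Z_M$ is the symmetric circulant matrix whose eigenvalue at the integer frequency $j\in(-n/2,n/2]$ is*
$$z_0=0,\qquad z_j=\frac1M\Big(1+\frac{|j|}{\ell}\Big)\ \ (1\le|j|\le M),\qquad z_j=1\ \ (|j|>M). \tag{5}$$

These primes are odd, so each $\pi_p$ is a permutation. The next lemma is the only place where their arithmetic is used.

**Lemma 1.** *Under (4), $Z_M$ is a coupling matrix, and*
$$P(Z_M)\le\frac n{2M},\qquad \frac1M\sum_{\pi\in\Pi_M}\|w^\pi\|^2_{Z_M^\dagger}\le14\|w\|^2\quad\text{for all }w\in\mathcal V^\perp. \tag{6}$$

**Remark 1.** Two comments explain the role of Lemma 1.

1. In the convergence bound below, $P(Z)$ multiplies the squared initial distance, and $\|\cdot\|_{Z^\dagger}$ measures the subgradients. Compared with (3), the first quantity shrinks by a factor of order $M$, while the second grows only by a constant factor on average.
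2. The averaging requires $w$ to be independent of the order. It applies to subgradients at a fixed minimizer, but not to subgradients at the algorithm's output. This is why the algorithm ends with sweeps that use $Z_0$.

## 3. LGSS Algorithm

We first give the basic routine. It treats a convex function $h$ with an $L_h$-Lipschitz gradient together with the terms $g_i$.

> **Algorithm 1.** $\operatorname{Sweeps}(h,Z,\pi,\xi,\beta,K)$
>
> **Parameters:** a coupling matrix $Z$, an order $\pi$, a center $\xi\in\mathcal X$, a number $\beta>0$ and an integer $K\ge1$. Set $x^0=\bar x^0=\xi$ and $s^0=0\in\mathcal Y$.
>
> **For** $k=1,\dots,K$:
>
> 1. Compute $q^k=\nabla h\big(\frac{k-1}{k+1}\bar x^{k-1}+\frac2{k+1}x^{k-1}\big)$.
> 2. **For** $i=1,\dots,n$, put $\lambda=\beta H_{ii}+\frac{2L_h}{nk}$ and
> $$y_i^k=\operatorname{Prox}_{g_{\pi(i)}/\lambda}\Big(\xi-\frac1\lambda\Big[\frac{q^k}n+\frac{2L_h}{nk}(\xi-x^{k-1})+\beta\sum_{j<i}H_{ij}(y_j^k-\xi)+\frac\beta k(Zs^{k-1})_i\Big]\Big).$$
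> 3. Set $s^k=s^{k-1}+ky^k$, $\;x^k=\frac1n\sum_iy_i^k$ and $\;\bar x^k=\frac{k-1}{k+1}\bar x^{k-1}+\frac2{k+1}x^k$.
>
> **Return** $\bar x^K$.

**Proposition 1.** *In Algorithm 1, let $\bar x=\bar x^K$ and $\bar y=2s^K/(K(K+1))$, so that $\bar x=\frac1n\sum_i\bar y_i$. For every $x\in\mathcal X$ and $w\in\mathcal V^\perp$,*
$$h(\bar x)+\sum_ig_{\pi(i)}(\bar y_i)-\langle w,\bar y\rangle-h(x)-\sum_ig_i(x)\le\Big(\frac{2L_h}{K^2}+\frac{2\beta P(Z)}K\Big)\|x-\xi\|^2+\frac{2\|w\|^2_{Z^\dagger}}{\beta K}. \tag{7}$$

The full algorithm approximates $r$ proximal points of $F$ and then makes one final call of Algorithm 1.

> **Algorithm 2.** LGSS
>
> **Parameters:** $\epsilon>0$, an integer $r\ge1$, and $M$ satisfying (4). Set $\xi_0=0$ and
> $$\rho=M^{-1/2^{r+1}},\quad S=\rho\sqrt M,\quad D_t=\rho^{2^t-1}D,\quad B=\frac{85\,rGD}{S\epsilon},\quad J=\big\lceil\log_8(2r\sqrt M)\big\rceil.$$
>
> **For** $t=1,\dots,r$:
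>
> 1. Set $\xi=\xi_{t-1}$ and $\mu=\epsilon/(rD_{t-1}^2)$.
> 2. Draw $\pi$ uniformly from $\Pi_M$, independently of earlier draws. Set $h=f+\frac\mu2\|\cdot-\xi\|^2$, $L_h=L+\mu$ and $v_0=\xi$.
> 3. **For** $j=1,\dots,J$, put $K_j=\big\lceil8\sqrt{1+L/\mu}+2^{j-J}B\big\rceil$ and
> $$v_j=\operatorname{Sweeps}\Big(h,Z_M,\pi,v_{j-1},\frac{\mu MK_j}{32n},K_j\Big).$$
> 4. Set $\xi_t=v_J$.
>
> **Return** $\hat x=\operatorname{Sweeps}\big(f,Z_0,\pi,\xi_r,\frac{2G}{nD_r},K\big)$, where $K=\big\lceil 8GD_r/\epsilon+\sqrt{8LD_r^2/\epsilon}\,\big\rceil$.

**Remark 2.** We note three features of LGSS.

1. Each sweep uses one gradient of $f$ and one proximal mapping of each $g_i$.
2. For $r=1$, every sweep follows the same order, and drawing that order is the only random step. In general, LGSS is an $M^r$-order method.
3. It stores $O(n)$ vectors. Since $Z$ is circulant and $H$ is Toeplitz, divide-and-conquer FFT convolution carries out a sweep in $O(n\log^2n)$ vector operations.

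**Proposition 2.** *Assume (2) and (4). Fix any $\xi\in\mathcal X$, $\mu>0$, $B>0$ and integer $J\ge1$, and let $z=\operatorname{Prox}_{F/\mu}(\xi)$. Steps 2 and 3 of Algorithm 2 use at most $2B+9J\sqrt{1+L/\mu}$ sweeps, and*
$$\mathbb E\|v_J-z\|^2\le8^{-J}\|\xi-z\|^2+\Big(\frac{60\,G}{\mu B\sqrt M}\Big)^2. \tag{8}$$

**Theorem 1 (upper bound).** *Assume (2) and (4). In every dimension, LGSS returns a point with $\mathbb EF(\hat x)-F^*\le\epsilon$ after*
$$O\left(\frac{r^2\,GD}{M^{(1-2^{-r})/2}\,\epsilon}+r\log(2rM)\sqrt{1+\frac{rLD^2}\epsilon}\right) \tag{9}$$
*sweeps. In particular, a single draw of the order needs*
$$O\left(\frac{GD}{M^{1/4}\epsilon}+\ell\sqrt{1+\frac{LD^2}\epsilon}\right)\ \text{sweeps}. \tag{10}$$

The first term of (10) cannot be improved by any other list or any other update rule.

**Theorem 2 (lower bound).** *Let $n\ge2$, $M,N\ge1$ and $G,D>0$. There is a dimension $d$, polynomial in $n,M,N$, with the following property. For every $M$-order method with budget $N$ on $\mathbb R^d$, there is an instance of (1) with $f=0$, $G_i=G/n$ and $\|x^*\|=D$ on which the output satisfies*
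$$F(\hat x)-F^*\ge\frac{GD}{120\,M^{1/4}N}\qquad\text{with probability at least }\frac9{10}. \tag{11}$$

**Corollary 1 (fourth-root law).** *Assume (4), and let $\epsilon$ be small enough that*
$$\ell\sqrt{1+LD^2/\epsilon}\le GD/(M^{1/4}\epsilon).$$
*The least budget with which an $M$-order method achieves expected error $\epsilon$ on all problems (1)–(2), in all dimensions, is*
$$\Theta\Big(\frac{GD}{M^{1/4}\epsilon}\Big).$$

**Corollary 2 (random bits).** *Consider (1)–(2) with $f=0$ and $n\ge4$, and let $r=\lceil\log_2\log_2n\rceil$.*

*(i) With at most $r\log_2n$ random bits, LGSS achieves expected error $\epsilon$ using*
$$O\big(r^2(\log n)^{3/2}\sqrt n\,GD/\epsilon+rn\log n\big)\ \text{oracle calls}.$$

*(ii) Let $\epsilon\le GD/\sqrt n$ and $\Lambda\ge1$. Suppose that a method achieves expected error $\epsilon$ on all instances, in all dimensions, with at most $\Lambda\sqrt n\,GD/\epsilon$ calls. If its indices are determined by $b$ random bits alone, then*
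$$b\ge2\log_2n-4\log_2(268\Lambda).$$

The same law governs the computation of a proximal point of the sum.

**Corollary 3.** *Let $f=\frac\mu2\|\cdot\|^2$ with $\mu>0$, and let $n\sum_iG_i^2\le G^2$, with no prescribed bound on $\|x^*\|$. Assume (4) and $N\ge\ell$. Some $M$-order method with budget $O(N)$ has expected error $O\big(G^2/(\mu\sqrt MN^2)\big)$. In sufficiently high dimension, every $M$-order method with budget $N$ has expected error $\Omega\big(G^2/(\mu\sqrt MN^2)\big)$ on some instance.*

**Remark 3.** We comment on the scope of these results.

1. Finding a good point is harder than estimating $F^*$. Under (2) and (4), $N$ sweeps in one order drawn from $\Pi_M$ give a number $\widehat F$ with
$$\mathbb E|\widehat F-F^*|\le\frac{2LD^2}{N^2}+\frac{22\,GD}{\sqrt M\,N}. \tag{12}$$
By Theorem 2, the objective error of an output point cannot have this dependence on $M$.
2. Theorem 2 holds for every $M$, but we match it only under (4). For longer lists, and in particular between the two bit counts of Corollary 2, a gap remains.
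3. A rule that computes indices freely from the oracle answers can generate very many sequences from few random bits. Corollary 2(ii) does not cover such rules.

## 4. Applications

We specialize Theorem 1 to the two models tested by Shen et al. (2017). In both, $f(x)=\frac12\|Ax-a\|^2$ and $L=\|A\|^2$, and $D$ bounds the norm of a minimizer. We report no numerical experiments. The lower bound concerns the whole class (1)–(2) and is not asserted for these particular models.

### 4.1. Overlapping Group Lasso

For groups $\mathcal G_1,\dots,\mathcal G_n$ with weights $\nu_i>0$, let $g_i(x)=\nu_i\|x_{\mathcal G_i}\|$. Each proximal step is a block soft-thresholding on one group, and (2) holds with $G^2=n\sum_i\nu_i^2$.

Take $M$ as large as (4) permits. With one order kept throughout, the leading term in the number of sweeps is
$$O\Big(n^{1/4}(\log n)^{3/4}\Big(\sum_i\nu_i^2\Big)^{1/2}\frac D\epsilon\Big).$$
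With $O(\log\log n)$ draws, the factor $n^{1/4}(\log n)^{3/4}$ becomes polylogarithmic in $n$. Both bounds hold for every overlap pattern.

### 4.2. Graph-Guided Fused Lasso

For a graph with $n$ edges, let $g_e(x)=\nu_e|x_u-x_v|$ for each edge $e=(u,v)$. The mapping $\operatorname{Prox}_{tg_e}$ moves the two coordinates toward each other by $\min\{t\nu_e,|x_u-x_v|/2\}$ each. Condition (2) holds with $G^2=2n\sum_e\nu_e^2$. The bounds of Section 4.1 therefore apply to every graph, with the edge weights in place of the group weights.

## 5. Conclusions

For high-dimensional Lipschitz convex composite problems at small error, a choice among $M$ prescribed orders is worth a factor $\Theta(M^{1/4})$ in the number of passes, provided $M(1+\ln M)^3\le n$. A Gauss-Seidel method that draws one cyclic order attains this factor. With $O(\log\log n)$ draws, it comes within polylogarithmic factors of the fully randomized rate. Two questions remain open: whether $O(\log n)$ random bits suffice for that rate, and whether indices computed from the oracle answers can make better use of each bit.

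## References

Åkerman, A., Chenchene, E., Giselsson, P., and Naldi, E. Splitting the forward-backward algorithm: A full characterization. arXiv:2504.10999, 2025.

Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *NeurIPS*, 2018.

Bassett, R. L. and Barkley, P. Optimal design of resolvent splitting algorithms. arXiv:2407.16159, 2024.

Bredies, K., Chenchene, E., and Naldi, E. Graph and distributed extensions of the Douglas-Rachford method. *SIAM Journal on Optimization*, 2024. arXiv:2211.04782.

Chen, Y., Lan, G., and Ouyang, Y. Optimal primal-dual methods for a class of saddle point problems. *SIAM Journal on Optimization*, 24(4), 2014.

Chor, B. and Goldreich, O. On the power of two-point based sampling. *Journal of Complexity*, 5(1), 1989.

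Condat, L. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *Journal of Optimization Theory and Applications*, 158(2), 2013.

Condat, L., Gasanov, E., and Richtárik, P. The stochastic multi-proximal method for nonsmooth optimization. arXiv:2505.12409, 2025.

Diakonikolas, J. and Guzmán, C. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903, 2018.

Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*, 2020.

Li, J. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.

Liu, Z. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

Liu, Z. and Zhou, Z. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. In *ICML*, 2025.

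Nesterov, Y. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1), 2005.

Raguet, H., Fadili, J., and Peyré, G. A generalized forward-backward splitting. *SIAM Journal on Imaging Sciences*, 6(3), 2013.

Rosser, J. B. and Schoenfeld, L. Approximate formulas for some functions of prime numbers. *Illinois Journal of Mathematics*, 6(1), 1962.

Shen, L., Liu, W., Yuan, G., and Ma, S. GSOS: Gauss-Seidel operator splitting algorithm for multi-term nonsmooth convex composite optimization. In *ICML*, 2017.

Song, C., Jiang, Y., and Ma, Y. Variance reduction via accelerated dual averaging for finite-sum optimization. In *NeurIPS*, 2020.

Tam, M. K. Frugal and decentralised resolvent splittings defined by nonexpansive operators. *Optimization Letters*, 2023. arXiv:2211.04594.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016. arXiv:1605.08003.

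Yu, Y. Better approximation and faster algorithm using the proximal average. In *NeurIPS*, 2013.

---

# Supplementary Material

## A. Proof of Lemma 1

The eigenvalues (5) are even in $j$ and positive for $j\ne0$, so $Z_M$ is a coupling matrix. Let $\omega=\exp(2\pi\sqrt{-1}/n)$, and let $\hat w(j)=n^{-1/2}\sum_iw_i\omega^{ij}$ be the unitary Fourier transform.

**The bound on $P$.** Write $(Z_M)_{ik}=c_{i-k}$, with indices modulo $n$. Then $b_i=c_0/2+\sum_{s=1}^{i-1}c_s$. Since the $c_s$ sum to zero, $b_i-b_{i-1}=c_{i-1}$ holds for all $i$, with the convention $b_0=b_n$. Taking Fourier transforms gives
$$|\hat b(j)|^2\,|1-\omega^j|^2=z_j^2/n.$$
For $|j|\le n/2$ we have $|1-\omega^j|\ge4|j|/n$. Also $\sum_{j\le M}1/j\le\ell$ and $\sum_{j>M}1/j^2\le1/M$. Hence
$$P(Z_M)=\sum_{j\ne0}\frac{|\hat b(j)|^2}{z_j}\le\frac n{16}\sum_{j\ne0}\frac{z_j}{j^2}\le\frac n8\Big(\frac{\pi^2}{6M}+\frac1M+\frac1M\Big)\le\frac n{2M}.$$

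**The average over orders.** Definition 3 gives $\widehat{w^{\pi_p}}(j)=\hat w(pj)$. Fix a nonzero residue $\nu$, and let $j_p\in(-n/2,n/2]$ solve $pj_p\equiv\nu\pmod n$. The coefficient of $\|\hat w(\nu)\|^2$ in the average (6) is $\frac1M\sum_p1/z_{j_p}$. By Parseval's identity, it suffices to bound this coefficient by $14$.

The primes with $|j_p|>M$ contribute at most $1$. For the other primes, the integers $pj_p$ are distinct. Indeed, $pj_p=p'j_{p'}$ with $p\ne p'$ would force $p$ to divide $j_{p'}$, although $0<|j_{p'}|\le M<p$.

These integers lie in one residue class modulo $n$. Number them $t=0,1,\dots$ by increasing absolute value. The one numbered $t$ has absolute value at least $tn/2$, so the corresponding $j_p$ satisfies $|j_p|\ge tn/(2p_{2M})$. Since $1/z_j\le\min\{M,M\ell/|j|\}$ for $1\le|j|\le M$, these primes contribute at most
$$1+\sum_{t=1}^{M-1}\frac{2\ell p_{2M}}{tn}\le1+\frac{2\ell^2p_{2M}}n.$$

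Rosser and Schoenfeld (1962) prove $p_m<m(\ln m+\ln\ln m)$ for $m\ge6$. Together with a direct check for $2\le m\le5$, this gives $p_m\le3m\ln m$ for all $m\ge2$. Thus $p_{2M}\le6M\ell$, and the coefficient is at most $2+12M\ell^3/n\le14$. ∎

## B. Proof of Proposition 1

Write $g(y)=\sum_ig_{\pi(i)}(y_i)$, $e^k=y^k-\mathbf 1x$ and $A_k=k(k+1)/2$. The optimality conditions of the proximal steps provide $u^k\in\partial g(y^k)$ such that
$$c^k:=u^k+\frac1n\mathbf 1q^k+\frac{2L_h}{nk}(y^k-\mathbf 1x^{k-1})=-\beta H(y^k-\mathbf 1\xi)-\frac\beta kZs^{k-1}. \tag{13}$$
We estimate $\Sigma:=\sum_{k=1}^Kk\langle c^k-w,e^k\rangle$ using each side of (13).

**Upper estimate.** Put $\zeta=w+\beta b(x-\xi)\in\mathcal V^\perp$. Then
$$c^k-w=-\beta He^k-\frac\beta kZs^{k-1}-\zeta.$$
We have $\langle He^k,e^k\rangle=\frac12\|y^k\|_Z^2$ and $ky^k=s^k-s^{k-1}$. Therefore
$$k\langle c^k-w,e^k\rangle=-\frac\beta{2k}\big(\|s^k\|_Z^2-\|s^{k-1}\|_Z^2\big)-\langle\zeta,s^k-s^{k-1}\rangle.$$
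Since $1/k$ decreases and $s^0=0$, summation by parts gives
$$\Sigma\le-\frac\beta{2K}\|s^K\|_Z^2-\langle\zeta,s^K\rangle\le\frac K{2\beta}\|\zeta\|^2_{Z^\dagger}\le\frac K\beta\|w\|^2_{Z^\dagger}+K\beta P(Z)\|x-\xi\|^2. \tag{14}$$

**Lower estimate.** Let $\tilde x^k$ be the point at which $q^k$ is evaluated, so that $\bar x^k-\tilde x^k=\frac2{k+1}(x^k-x^{k-1})$. Apply smoothness at $\tilde x^k$, and then convexity at $\bar x^{k-1}$ and at $x$. This gives
$$A_k\big(h(\bar x^k)-h(x)\big)-A_{k-1}\big(h(\bar x^{k-1})-h(x)\big)\le k\langle q^k,x^k-x\rangle+L_h\|x^k-x^{k-1}\|^2. \tag{15}$$
Because $x^k$ is the mean of the blocks of $y^k$,
$$\frac2n\langle y^k-\mathbf 1x^{k-1},e^k\rangle\ge2\langle x^k-x^{k-1},x^k-x\rangle=\|x^k-x^{k-1}\|^2+\|x^k-x\|^2-\|x^{k-1}-x\|^2.$$
Moreover, $\langle u^k,e^k\rangle\ge g(y^k)-g(\mathbf 1x)$ and $\langle w,e^k\rangle=\langle w,y^k\rangle$.

Insert these relations into $\Sigma$ using the definition of $c^k$, apply (15), and telescope. Convexity of $g$ then yields
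$$\Sigma\ge A_K\big[h(\bar x)-h(x)+g(\bar y)-g(\mathbf 1x)-\langle w,\bar y\rangle\big]-L_h\|x-\xi\|^2.$$
Combining this with (14) and using $A_K\ge K^2/2$ proves (7). ∎

We will use two choices of $w$ in (7).

**Subgradients at a minimizer.** Suppose that $h$ is $\mu$-strongly convex, with $\mu\ge0$, and that $z$ minimizes $h+\sum_ig_i$. The $g_i$ are finite and convex, so there are $u_i\in\partial g_i(z)$ with $\nabla h(z)+\sum_iu_i=0$. Put $w_i^*=u_i+\frac1n\nabla h(z)$. This vector is the projection of $u$ onto $\mathcal V^\perp$, so $\|w^*\|^2\le G^2/n$. The subgradient inequalities give
$$h(\bar x)+g(\bar y)-\langle(w^*)^\pi,\bar y\rangle-h(z)-g(\mathbf 1z)\ge\frac\mu2\|\bar x-z\|^2. \tag{16}$$

**Subgradients at the output.** Take $h=f$, $Z=Z_0$ and $\beta=2G/(n\Delta)$ for some $\Delta>0$. Choose $u_i\in\partial g_{\pi(i)}(\bar x)$, and let $w$ be the projection of $u$ onto $\mathcal V^\perp$. Then $\|w\|^2\le G^2/n$ and $\langle w,\bar y\rangle=\langle u,\bar y-\mathbf 1\bar x\rangle$. Hence $g(\bar y)-\langle w,\bar y\rangle\ge g(\mathbf 1\bar x)$. By (3) and (7), for every order and every $x$,
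$$F(\bar x)-F(x)\le\Big(\frac{2L}{K^2}+\frac G{\Delta K}\Big)\|x-\xi\|^2+\frac{G\Delta}K. \tag{17}$$

## C. Proofs of Proposition 2 and Theorem 1

**Proof of Proposition 2.** The point $z$ minimizes $h+\sum_ig_i$. Choose $w^*$ as in (16), independently of $\pi$, and put $R^2=\|(w^*)^\pi\|^2_{Z_M^\dagger}$. Lemma 1 gives $\mathbb ER^2\le14G^2/n$.

Apply (7) and (16) to the $j$th call, with $\beta=\mu MK_j/(32n)$ and $P(Z_M)\le n/(2M)$:
$$\begin{aligned}\|v_j-z\|^2&\le\Big(\frac{4(L+\mu)}{\mu K_j^2}+\frac1{16}\Big)\|v_{j-1}-z\|^2+\frac{128\,nR^2}{\mu^2MK_j^2}\\&\le\frac18\|v_{j-1}-z\|^2+4^{J-j}\,\frac{128\,nR^2}{\mu^2MB^2}.\end{aligned}$$
This holds for every order, so the dependence of $v_{j-1}$ on $\pi$ causes no difficulty. Since $\sum_{j\le J}(4/8)^{J-j}\le2$, iteration gives
$$\|v_J-z\|^2\le8^{-J}\|\xi-z\|^2+\frac{256\,nR^2}{\mu^2MB^2}.$$
Taking expectations and using $256\cdot14<60^2$ proves (8). Summing the $K_j$ gives the stated number of sweeps. ∎

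**Proof of Theorem 1.** The parameters satisfy
$$D_t=\frac{\rho D_{t-1}^2}D,\qquad \frac{D_t^2}{D_{t-1}^2}=\rho^{2^t}\ge\frac1{\sqrt M}\quad(1\le t\le r),\qquad D_r=\frac DS. \tag{18}$$
Let $\mu_t=\epsilon/(rD_{t-1}^2)$, $z_0=x^*$ and $z_t=\operatorname{Prox}_{F/\mu_t}(\xi_{t-1})$. We prove by induction that
$$\mathbb EF(z_t)-F^*\le\frac{t\epsilon}{2r},\qquad \mathbb E\|\xi_t-z_t\|^2\le D_t^2. \tag{19}$$

The case $t=0$ follows from (2). For $t\ge1$, the definition of $z_t$ gives
$$F(z_t)+\frac{\mu_t}2\|z_t-\xi_{t-1}\|^2\le F(z_{t-1})+\frac{\mu_t}2\|z_{t-1}-\xi_{t-1}\|^2.$$
By the induction hypothesis, the right side has expectation at most $F^*+t\epsilon/(2r)$. This proves the first part of (19). Since $F(z_t)\ge F^*$, it also shows that $\mathbb E\|z_t-\xi_{t-1}\|^2\le tD_{t-1}^2$.

The order in round $t$ is independent of $\xi_{t-1}$. Applying Proposition 2 conditionally on $\xi_{t-1}$, and then (18), we obtain
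$$\mathbb E\|\xi_t-z_t\|^2\le\frac{tD_{t-1}^2}{2r\sqrt M}+\Big(\frac{60}{85}\cdot\frac{\rho D_{t-1}^2}D\Big)^2\le\frac{D_t^2}2+\frac{D_t^2}2.$$
This completes the induction.

For the final call, use (17) with $x=z_r$ and $\Delta=D_r$:
$$\mathbb EF(\hat x)-F^*\le\frac\epsilon2+\frac{2LD_r^2}{K^2}+\frac{2GD_r}K\le\epsilon.$$
The total number of sweeps is at most
$$r\Big(2B+9J\sqrt{1+rLD^2/\epsilon}\Big)+\frac{8GD}{S\epsilon}+\sqrt{\frac{8LD^2}\epsilon}+1.$$
Since $S=M^{(1-2^{-r})/2}$, this is (9). ∎

## D. Proof of Theorem 2

We construct convex $2$-Lipschitz functions $\gamma_i\ge0$ that all vanish at one unit vector $x^\circ$. The instance is
$$g_i(x)=\frac{GD}{2n}\,\gamma_i(x/D).$$
It has $G_i=G/n$, $x^*=Dx^\circ$ and $F^*=0$. After rescaling, calls to $g_i$ are calls to $\gamma_i$, so we work with the $\gamma_i$ throughout.

**Step 1: the instance.** Put $K=3N$ and $m=2K$. Since $\lfloor n/2\rfloor\ge n/3$, each of the $M$ sequences can be cut into $K$ consecutive rounds of at most $\lfloor n/2\rfloor$ calls.

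Index the coordinates of $\mathbb R^{Mm}$ by pairs $(l,j)$, with $1\le l\le M$ and $1\le j\le m$. For $j\le K$, let $I_{l,j}$ be the set of terms that are *not* queried in round $j$ of sequence $l$. For $j>K$, let $I_{l,j}=\{1,\dots,n\}$. In all cases $|I_{l,j}|\ge n/2$.

Define
$$o=\frac{\mathbf 1}{\sqrt{Mm}},\qquad\tau=(2M)^{-1/4},\qquad T=I-(1-\tau)oo^T,\qquad c=\frac\tau{10m\sqrt{Mm}},\qquad\eta=\frac c5.$$
The matrix $T$ multiplies $o$ by $\tau$ and fixes $o^\perp$. Take
$$d=Mm+\big\lceil10M(nN+1)m/\eta^2\big\rceil,$$
and let $U:\mathbb R^{Mm}\to\mathbb R^d$ be a uniformly random linear isometry. Set
$$x^\circ=Uo,\qquad\alpha(x)=TU^T(x-x^\circ)=TU^Tx-\tau o.$$

With the convention $\alpha_{l,0}=0$, define the *links*
$$\psi_{l,j}(x)=\big(|\alpha_{l,j}(x)-\alpha_{l,j-1}(x)|-c\big)_+$$
and the functions
$$\varphi_i(x)=\frac12\Big(\sum_{(l,j):\,i\in I_{l,j}}\psi_{l,j}(x)^2\Big)^{1/2},\qquad\gamma_i(x)=\max\{\varphi_i(x),\,2\|x\|-2\}.$$
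The maximum with a multiple of the norm controls distant queries, much as in Diakonikolas and Guzmán (2018).

Each $\varphi_i$ is convex, being a multiple of the Euclidean norm of a vector of nonnegative convex functions. It is $1$-Lipschitz, because the difference operator has norm at most $2$ and $\|T\|\le1$. Thus $\gamma_i$ is convex, nonnegative and $2$-Lipschitz, and $\gamma_i(x^\circ)=0$. We also have
$$\varphi_i(x)\le\|x\|+1<2\|x\|-2\qquad\text{when }\|x\|>3. \tag{20}$$

Every link belongs to at least half of the terms, so the triangle inequality gives $\frac1n\sum_i\varphi_i\ge\frac14\|\psi\|$. The inverse of the difference operator on a chain of length $m$ has norm at most $m$. Hence
$$\frac1n\sum_i\gamma_i(x)\ge\frac14\Big(\frac{\|\alpha(x)\|}m-c\sqrt{Mm}\Big)=\frac{\|\alpha(x)\|-\tau/10}{4m}. \tag{21}$$

**Step 2: the hidden part of a chain.** Fix $l$ and $1\le j\le K+1$. Let $e_p$ denote the coordinate vectors of $\mathbb R^{Mm}$, and put
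$$a_p=UTe_p,\qquad \mathcal J=\{(l,j'):j\le j'\le m\},\qquad V=\operatorname{span}\{a_p:p\notin\mathcal J\}.$$
Let $Q$ be the orthogonal projector onto $V^\perp$. Call a point $z$ *$(l,j)$-safe* if
$$\|U^TQz\|\le\eta\|Qz\|.$$

Every $x\in V$ has the form $x=UTv$, with $v$ vanishing on $\mathcal J$. For such $x$,
$$\alpha(x)=T^2v-\tau o=v-\big[(1-\tau^2)\langle o,v\rangle+\tau\big]o. \tag{22}$$
In particular, $\alpha(x)$ is constant on $\mathcal J$.

Define $\gamma_i^{l,j}$ in the same way as $\gamma_i$, but omit all links indexed by $\mathcal J$. The remaining links involve only the coordinates $\alpha_p(x)=\langle a_p,x\rangle-\tau o_p$ with $p\notin\mathcal J$. Thus $\gamma_i^{l,j}$ is determined by $(a_p)_{p\notin\mathcal J}$.

*Claim.* Suppose that $i$ occurs in round $j$ of sequence $l$ and that $z$ is $(l,j)$-safe. Then every call $(i,z,t)$ has the same answer for $\gamma_i$ as for $\gamma_i^{l,j}$.

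To prove the claim, let $y=\operatorname{Prox}_{t\gamma_i^{l,j}}(z)$. Reflection across the subspace $V+\mathbb Rz$ fixes $z$ and preserves $\gamma_i^{l,j}$. By uniqueness of the proximal point, $y\in V+\mathbb Rz$. So $Qy$ is a multiple of $Qz$, and $y$ is also safe. We now show that the two functions agree near $y$.

- If $\|y\|>3$, both equal $2\|\cdot\|-2$ near $y$, by (20).
- If $\|y\|\le3$, write $\alpha(y)=\alpha(y-Qy)+TU^TQy$. By (22), for every $j'>j$,
$$|\alpha_{l,j'}(y)-\alpha_{l,j'-1}(y)|\le\sqrt2\,\|U^TQy\|\le3\sqrt2\,\eta<c.$$
These links therefore vanish near $y$. The only other omitted link is $(l,j)$, and it does not occur in $\varphi_i$ because $i\notin I_{l,j}$.

In both cases the functions have the same value and subdifferential at $y$. By convexity, $y$ is also the proximal point for $\gamma_i$. This proves the claim.

**Step 3: all queries are safe.** Fix the internal randomness of the method. For each $l$, simulate the method by answering the calls of round $j$ with $\gamma_i^{l,j}$. Stop the simulation if the method departs from sequence $l$.

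The sets $\mathcal J$ shrink as $j$ grows. Hence a simulated query $z$ in round $j$ is a function of $(a_p)_{p\notin\mathcal J}$, for the set $\mathcal J$ of that round. The same holds for the simulated output, with $j=K+1$.

Conditioning on these vectors fixes $U$ on the subspace $E=\operatorname{span}\{Te_p:p\notin\mathcal J\}$. The restriction of $U$ to $E^\perp$ is then a uniformly random isometry into $V^\perp$. Since $\dim E^\perp\le m$ and $\dim V^\perp\ge d-Mm$,
$$\mathbb E\big[\|U^TQz\|^2\,\big|\,(a_p)_{p\notin\mathcal J}\big]\le\frac m{d-Mm}\|Qz\|^2.$$
By Markov's inequality, $z$ is unsafe with probability at most $1/(10M(nN+1))$.

The $M$ simulations contain at most $M(nN+1)$ queries and outputs. With probability at least $9/10$, all of them are safe. On this event, the true run follows some sequence $l$. By the claim and induction over the calls, it coincides with simulation $l$. Its output $\hat x$ is therefore $(l,K+1)$-safe.

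**Step 4: a safe output has large error.** If $\|\hat x\|>3$, then $\gamma_i(\hat x)\ge4$ for every $i$, which exceeds the bound below. Suppose that $\|\hat x\|\le3$.

Take $\mathcal J$ and $Q$ for $j=K+1$, and let $q$ be the indicator vector of $\mathcal J$, normalized to unit length. Then
$$\langle q,o\rangle=\sqrt{\frac K{Mm}}=\tau^2.$$
It follows that
$$\langle T^{-1}q,o\rangle=\tau,\qquad\|T^{-k}q\|^2=1-\tau^4+\tau^{4-2k}\le2\quad(k=1,2). \tag{23}$$
The vector $UT^{-1}q$ is orthogonal to $V$, because $\langle UT^{-1}q,a_p\rangle=q_p=0$ for $p\notin\mathcal J$. Therefore
$$\langle T^{-2}q,\alpha(\hat x)\rangle=\langle T^{-1}q,U^TQ\hat x\rangle-\tau\le3\sqrt2\,\eta-\tau\le-0.9\,\tau.$$
By (23), $\|\alpha(\hat x)\|\ge0.9\tau/\sqrt2\ge0.6\tau$. Inequality (21) now gives
$$\frac1n\sum_i\gamma_i(\hat x)\ge\frac\tau{8m}=\frac\tau{48N}.$$

In the original scaling, the error is at least
$$\frac{GD\tau}{96N}\ge\frac{GD}{120M^{1/4}N}.$$
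This holds with probability at least $9/10$ over $U$ and the method's randomness. By Fubini's theorem, it holds with that probability for some fixed $U$. ∎

## E. Proofs of the Corollaries and of (12)

**Corollary 1.** The upper bound is (10), whose second term is at most its first by assumption. By (11), expected error at most $\epsilon$ requires
$$N\ge\frac{GD}{134\,M^{1/4}\epsilon}. \tag{24}$$
The hard instance has $f=0$, so it belongs to the class for every $L\ge0$. ∎

**Corollary 2.** For (i), let $M$ be the largest power of two satisfying (4). Then $M=\Omega(n/\log^3n)$, and each draw uses $\log_2M\le\log_2n$ bits. Since $2^r\ge\log_2n$, we have $\rho\ge1/\sqrt2$ and $S\ge\sqrt{M/2}$. Now apply Theorem 1 with $L=0$, and multiply the number of sweeps by $n$.

For (ii), the method is a $2^b$-order method with budget
$$N=\Big\lceil\frac{\Lambda GD}{\sqrt n\,\epsilon}\Big\rceil\le\frac{2\Lambda GD}{\sqrt n\,\epsilon}.$$
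Inequality (24) gives $2^{b/4}\ge\sqrt n/(268\Lambda)$. ∎

**Corollary 3.** Here $x^*=\operatorname{Prox}_{(\sum_ig_i)/\mu}(0)$ and $\|x^*\|\le G/\mu$. Apply Proposition 2 to the sum of the $g_i$ alone, with $\xi=0$, $B=N$ and $J=1+\lceil\log_8(MN^2)\rceil$. In $O(N+\ell)=O(N)$ sweeps, this gives
$$\mathbb E\|v_J-x^*\|^2\le\Delta^2,\qquad\Delta:=\frac{61\,G}{\mu\sqrt MN}.$$
Run $N$ further sweeps from $v_J$ as in (17). The expected error is at most
$$\frac{2\mu\Delta^2}{N^2}+\frac{2G\Delta}N=O\Big(\frac{G^2}{\mu\sqrt MN^2}\Big).$$

For the lower bound, take the terms supplied by Theorem 2 with $D=G/(120\mu M^{1/4}N)$. Their sum vanishes at a point of norm $D$, so $F^*\le\mu D^2/2$. With probability at least $9/10$,
$$F(\hat x)-F^*\ge\frac{GD}{120M^{1/4}N}-\frac{\mu D^2}2=\frac{G^2}{28800\,\mu\sqrt MN^2}.$$
∎

**Inequality (12).** Run Algorithm 1 with $h=f$, $Z=Z_M$, $\xi=0$, $K=N$ and $\pi$ uniform in $\Pi_M$. Put
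$$\widehat F=f(\bar x)+\sum_ig_{\pi(i)}(\bar y_i).$$
Inequality (7) with $x=x^*$ and $w=0$ bounds $\widehat F-F^*$ from above.

For the other direction, (16) with $\mu=0$ gives $\langle(w^*)^\pi,\bar y\rangle\le\widehat F-F^*$. Hence
$$F^*-\widehat F\le\widehat F-F^*-2\langle(w^*)^\pi,\bar y\rangle,$$
and the right side is bounded by (7) with $w=2(w^*)^\pi$. By Lemma 1,
$$\mathbb E|\widehat F-F^*|\le\frac{2LD^2}{N^2}+\frac{\beta nD^2}{MN}+\frac{112\,G^2}{\beta nN}.$$
The choice $\beta=\sqrt{112M}\,G/(nD)$ proves (12). ∎
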